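\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\bfseries A short proof of the $L_2$ error bounds for an
over-parametrized deep neural network estimate learned by
unregularized gradient descent\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Drews and Kohler (2023) studied an over-parametrized deep logistic network
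trained by gradient descent on the empirical $L_2$ risk with no penalty. They
proved universal consistency for bounded predictors, the rate
$n^{-1/(1+d)+\epsilon}$ for H\"older exponents $1/2\le p\le1$, and the rate
$n^{-1/(1+d^*)+\epsilon}$ in interaction models of order $d^*$. We give a short
self-contained proof of all three theorems for the same estimate. It rests on two
facts. Each subnetwork has a bounded holomorphic extension, which controls both
the gradient descent and the complexity of the estimate. The initial distribution
is locally invariant under translations of the input, which reduces the
approximation problem to a convolution. The three theorems then follow from one
inequality. The proof needs weaker assumptions than the original and gives a
power of $\log n$ in place of $n^\epsilon$.

\medskip
\noindent\textit{AMS classification:} Primary 62G08; secondary 62G20.

\medskip
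\noindent\textit{Key words and phrases:} Cauchy estimates, gradient descent,
interaction models, neural networks, over-parametrization, rate of convergence,
universal consistency.

\section{Introduction}

\subsection{Deep learning}

Deep networks often have far more weights than there are observations, and they
are fitted by gradient descent on a non-convex function. A statistical analysis
has to show that a good network lies within reach of the initial one, that
gradient descent does as well as this network, and that the result does not
overfit. The last point is not automatic (cf.\ Kohler and Krzy\.zak (2021)).
Drews and Kohler (2023) settled all three for an estimate trained without a
penalty term. Their proof is long and draws on lemmas from earlier papers. The
purpose of this article is to obtain their theorems by a short argument from
first principles.

\subsection{Nonparametric regression}

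Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random vector in
$\R^d\times\R$ with $\EXP Y^2<\infty$. From the $n$ observed pairs one computes
an estimate $m_n$ of the regression function $m(x)=\EXP\{Y|X=x\}$. Its quality is
measured by
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx),
\]
where the expectation also covers any randomization in $m_n$. Rates of convergence
require an assumption on $m$ (cf.\ Gy\"orfi et al.\ (2002)), and we use the
following one.

\begin{definition}
Let $0<p\le1$ and $C>0$. A real function $g$ on a Euclidean space is
\textbf{$(p,C)$-smooth} if $|g(x)-g(z)|\le C\|x-z\|^p$ for all $x,z$.
\end{definition}

In dimension $d$ the minimax rate for this class is $n^{-2p/(2p+d)}$ (Stone
(1982)).

\subsection{Main results}

We prove Theorems 1, 2 and 3 of Drews and Kohler (2023) for every choice of
parameters allowed there. The argument differs from theirs in three places.

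\emph{Approximation.} The original proof constructs particular networks from
grids adapted to $\PROB_X$, replicates their subnetworks to make the outer
weights small, and shows that the initialization comes close to all of these
subnetworks with high probability. We use instead that translating a subnetwork
only shifts its first-layer biases, which are uniformly distributed. So we need
just one box of weights whose subnetworks are concentrated near the origin.
Averaging over its translates is a convolution, and this approximates a H\"older
function uniformly (Lemma~\ref{le:approx}). The random initialization then enters
through a single variance bound.

\emph{Regularity.} The original proof computes the derivatives with respect to
the weights in order to analyze gradient descent, and imports separate covering
number bounds. We move the weights and the input into the complex domain
together, where a subnetwork stays bounded by one (Lemma~\ref{le:holo}). Cauchy's
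estimates then give all derivative bounds, and also a finite cover in the
supremum norm.

\emph{Error decomposition.} The original proof has one decomposition for
consistency and another for the rates, each with its own theorem from empirical
process theory. We charge every effect of large responses to the term
$\EXP\{Y^21_{\{|Y|>\beta_n\}}\}$, where $\beta_n$ is the truncation level. A union
bound over the finite cover then gives one inequality (Theorem~\ref{th4}), which
holds whenever $\EXP Y^2<\infty$ and contains all three theorems.

Beyond calculus and elementary probability we use only Cauchy's estimates and the
density of the Lipschitz functions in $L_2(\PROB_X)$.

\subsection{Discussion of related results}

For a penalized risk, consistency of estimates of this type is due to Drews and
Kohler (2024), and the two rates are due to Kohler and Krzy\.zak (2025a). Drews
and Kohler (2023) removed the penalty, taking their approximation and covering
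lemmas from these two papers.

Kohler (2026) obtained the rate $n^{-2p/(2p+d)+\epsilon}$ for all degrees of
smoothness $p\ge1/2$. His method was extended to data-dependent step sizes by
Kohler and Krzy\.zak (2025b), and to dependent data and pruned networks by Kohler,
Krzy\.zak and Molinero R\"omer (2026a, 2026b). The last of these papers already
has a logarithmic factor in place of $n^\epsilon$, for a different estimate.
These works analyze gradient descent by linearizing the network, and they again
rely on a constructed network which the initialization has to come close to. They
cover higher smoothness, which we do not. They also require much larger networks
and a sub-Gaussian response, so they do not contain the theorems below.

The tools we combine are known. The proof of Lemma~\ref{le:gd}, once the
derivative bounds are available, is a condensed form of that of Lemma~1 in Drews
and Kohler (2023), whose localization step goes back to Braun et al.\ (2024).
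Controlling over-parametrized networks through piecewise polynomials is an idea
from the papers above, and rounding the Taylor coefficients of analytic functions
is classical (cf.\ Kolmogorov and Tikhomirov (1959)). Quantitative holomorphy of
deep networks in their input was used by Longo et al.\ (2021) for quasi-Monte
Carlo training. For shallow random networks, Igelnik and Pao (1995) wrote a
convolution as an integral over the weights and then sampled this integral; see
also Rahimi and Recht (2008) and Needell et al.\ (2020). Lemma~\ref{le:approx}
obtains such a representation for deep subnetworks from translation invariance,
with no formula for the kernel. Lemma~\ref{le:finite} is the standard bound for
finite classes under squared loss (cf.\ Barron (1991)).

\subsection{Notation}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean norm and the maximum
norm of a vector, $x^{(i)}$ for the $i$-th component of $x$, and
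$x_I=(x^{(i)})_{i\in I}$. We put $\|f\|_X^2=\int f^2\,d\PROB_X$. The truncation
$T_\beta z$ is the point of $[-\beta,\beta]$ nearest to $z\in\R$. The letter $c$
denotes positive constants which may change from one occurrence to the next. They
may depend on the fixed parameters, functions and distribution at hand, but not
on $n$, the sample or the initial weights.

\subsection{Outline}

Section~\ref{se2} describes the estimate, Section~\ref{se3} states the three
theorems, and Section~\ref{se4} proves them.

\section{Definition of the estimate}\label{se2}

Fix $d^*\in\{1,\dots,d\}$, $L,r\in\N$ and $\tau,c_1>0$, and let $K_n,t_n\in\N$.
The logistic function $\sigma(z)=1/(1+e^{-z})$ is applied to vectors
componentwise. A \emph{subnetwork} with weights $v=(W_j,b_j)_{j=1,\dots,L}$ is
the function $\phi_v:\R^{d^*}\to(0,1)$ given by
\begin{equation}\label{eq:sub}
h_0=x,\qquad h_j=\sigma(W_jh_{j-1}+b_j)\quad(j=1,\dots,L),\qquad\phi_v(x)=h_L,
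\end{equation}
where $h_1,\dots,h_{L-1}\in\R^r$ and $h_L\in\R$. We call the components of
$W_jh_{j-1}+b_j$ the \emph{inputs} of the neurons in layer $j$. Let $\I$ be the
family of subsets of $\{1,\dots,d\}$ with $d^*$ elements. The network with outer
weights $\bu=(u_{I,k})$ and inner weights $\bv=(v_{I,k})$ is
\[
f_\bw(x)=\sum_{I\in\I}\sum_{k=1}^{K_n}u_{I,k}\,\phi_{v_{I,k}}(x_I),
\qquad\bw=(\bu,\bv).
\]

Put
\[
A=8d(\log n)^2n^\tau\qquad\text{and}\qquad B=20d^*(\log n)^2.
\]
Let $\Omega$ be the box of all $v$ for which the entries of $W_1,b_1$ lie in
$[-A,A]$ and all other entries lie in $[-B,B]$. Let $\mu$ be the uniform
distribution on $\Omega$. Training starts from $\bu^{(0)}=0$ and from inner
weights $v^{(0)}_{I,k}$ drawn from $\mu$, independently of each other and of the
data. All weights are then updated by
\[
\bw^{(t+1)}=\bw^{(t)}-\frac1{t_n}\nabla F_n(\bw^{(t)})\quad(t=0,\dots,t_n-1),
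\qquad
F_n(\bw)=\frac1n\sum_{i=1}^n\big(f_\bw(X_i)-Y_i\big)^2 .
\]
The estimate is
\[
m_n=T_{\beta_n}f_{\bw^{(t_n)}},\qquad\beta_n=c_1\log n.
\]
This is the estimate of Section 3.3 in Drews and Kohler (2023), and for $d^*=d$
it is the estimate of their Section 2. We assume that, for some $\kappa>0$ and
all large $n$,
\begin{equation}\label{eq:par}
L\ge2,\qquad r\ge2d^*,\qquad n^4\le K_n\le n^\kappa,\qquad
t_n\ge K_n(\log n)^{4L}.
\end{equation}

\section{Main results}\label{se3}

\subsection{Universal consistency}

The first theorem needs no smoothness of $m$.

\begin{theorem}\label{th1}
Let $d^*=d$ and $\tau=1/(1+d)$, and assume \eqref{eq:par}. If $X$ has bounded
support and $\EXP Y^2<\infty$, then
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\to0\qquad(n\to\infty).
\]
\end{theorem}

\begin{remark}
Theorem 1 of Drews and Kohler (2023) has the same conditions on $L$, $r$ and
$\tau$. It requires $K_n/n^\kappa\to0$, $K_n/n^{r+2}\to\infty$ and
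$t_n\ge K_n^{3/2}(\log n)^{6L+5}$. Since $r+2\ge4$, these imply \eqref{eq:par}.
\end{remark}

\subsection{Rate of convergence for $(p,C)$-smooth regression functions}

Smoothness of $m$ and light tails of $Y$ give a rate.

\begin{theorem}\label{th2}
In the setting of Theorem~\ref{th1}, suppose that $\EXP e^{c_2Y^2}<\infty$ for
some $c_2>0$ and that $m$ is $(p,C)$-smooth with $1/2\le p\le1$. Then for $n\ge2$
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\le c\,(\log n)^{(2L+1)d+3}\,n^{-\frac1{1+d}}.
\]
In particular, the error is $O(n^{-1/(1+d)+\epsilon})$ for every $\epsilon>0$.
\end{theorem}

\subsection{Rate of convergence in an interaction model}

If $m$ is a sum of functions of $d^*$ variables, then $d^*$ takes the place of
$d$.

\begin{theorem}\label{th3}
Let $d^*\in\{1,\dots,d\}$ and $\tau=1/(1+d^*)$, and assume \eqref{eq:par}.
Suppose that $X$ has bounded support, that $\EXP e^{c_2Y^2}<\infty$ for some
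$c_2>0$, and that $m(x)=\sum_{I\in\I}m_I(x_I)$ on the support of $X$, where the
$m_I:\R^{d^*}\to\R$ are $(p,C)$-smooth with $1/2\le p\le1$. Then for $n\ge2$
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\le
c\,(\log n)^{(2L+1)d^*+3}\,n^{-\frac1{1+d^*}}.
\]
In particular, the error is $O(n^{-1/(1+d^*)+\epsilon})$ for every $\epsilon>0$.
\end{theorem}

\begin{remark}
Theorems 2 and 3 of Drews and Kohler (2023) take $K_n=n^{6d^*+r+2}$ and
$t_n\ge K_n^{3/2}(\log n)^{6L+2}$, so \eqref{eq:par} holds. Their further
assumptions, that $X\in[0,1]^d$ and (in our notation) $c_1c_2\ge2$, are not
needed.
\end{remark}

\begin{remark}
With $\tau=1/(2p+d^*)$ the same proof gives the rate $n^{-2p/(2p+d^*)}$, up to
the same logarithmic factor, for every $0<p\le1$.
\end{remark}

\section{Proofs}\label{se4}

In this section \eqref{eq:par} holds, $0<\tau<1/d^*$, and $X,X_1,\dots,X_n$ take
values in $[-\alpha,\alpha]^d$ for a fixed $\alpha\ge1$. We abbreviate
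\[
q=d^*,\qquad K=K_n,\qquad\beta=\beta_n,\qquad\ell=\log n,\qquad
\rho=\frac1{q(\alpha+4)(4rB)^{L-1}},
\]
so that $1/\rho\le c\,\ell^{2L-2}$. The lemmas and Theorem~\ref{th4} are asserted
for all $n$ above a non-random bound. In particular we may assume
$3\le3\beta\le\min\{A,B\}$.

\subsection{Auxiliary results}

Holomorphic on a closed set means holomorphic on a neighborhood of it. We use
Cauchy's estimates in the following form. If $\psi$ is holomorphic with
$|\psi|\le M$ on a closed polydisc with center $x_0$ and radius $\varrho$, then
$\psi$ is the sum of its Taylor series there, and
$|\partial^\nu\psi(x_0)|\le\nu!\,M\varrho^{-|\nu|}$ for every multi-index $\nu$.
The first lemma lets us apply this to a subnetwork.

\begin{lemma}\label{le:holo}
Let $v\in2\Omega$ and $x\in[-\alpha,\alpha]^q$. On the complex polydisc
\[
\|v'-v\|_\infty\le\rho,\qquad\|x'-x\|_\infty\le\rho/A,
\]
the recursion \eqref{eq:sub} defines a holomorphic function
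$(v',x')\mapsto\phi_{v'}(x')$ of modulus at most one.
\end{lemma}

\begin{proof}
On the strip $|\operatorname{Im}\zeta|<\pi/2$ we have
$\operatorname{Re}e^{-\zeta}>0$. Hence $\sigma$ is holomorphic there,
$|\sigma|\le1$, and $|\sigma'(\zeta)|=|\sigma(\zeta)\sigma(-\zeta)|\le1$. At
$(v,x)$ the inputs of all neurons are real. It therefore suffices to show that
passing to $(v',x')$ changes the inputs in layer $j$ by at most
$\varepsilon_j=(4rB)^{j-L}\le1$. This change is
\[
(W_j'-W_j)h_{j-1}'+W_j(h_{j-1}'-h_{j-1})+(b_j'-b_j).
\]
For $j=1$ its components are bounded by
$q(\alpha+1)\rho+2q\rho+\rho\le\varepsilon_1$. If the claim holds for layer
$j-1$, then $\|h'_{j-1}\|_\infty\le1$ and
$\|h'_{j-1}-h_{j-1}\|_\infty\le\varepsilon_{j-1}$. Since
$\rho\le\varepsilon_{j-1}$, the components in layer $j$ are then bounded by
$r\rho+2rB\varepsilon_{j-1}+\rho\le\varepsilon_j$.
\end{proof}

Cauchy's estimates in the weights show that gradient descent stays near its
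starting point and competes with every short vector of outer weights.

\begin{lemma}\label{le:gd}
Suppose that $\frac1n\sum_{i=1}^nY_i^2\le2\beta^2$. Then
$\|\bu^{(t_n)}\|\le2\beta$, all $v_{I,k}^{(t_n)}$ lie in $2\Omega$, and every
vector $\bu^*$ of outer weights satisfies
\[
\sqrt{F_n(\bw^{(t_n)})}\le\sqrt{F_n(\bu^*,\bv^{(0)})}
+\Big(1+\frac{2\beta}\rho\Big)\|\bu^*\|.
\]
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the closed Euclidean ball of radius $3\beta$ around
$\bw^{(0)}$. For $\bw\in\mathcal B$ all $v_{I,k}$ lie in $2\Omega$. If $\be$ is a
real unit vector and $\zeta\in\mathbb C$ with $|\zeta|\le\rho$, then
Lemma~\ref{le:holo} and the Cauchy--Schwarz inequality give
$|f_{\bw+\zeta\be}(X_i)|\le4\beta\sqrt{|\I|K}$. So
$\zeta\mapsto F_n(\bw+\zeta\be)$ is holomorphic and bounded by $c\beta^2K$ on
this disc. By Cauchy's estimates, all first and second directional derivatives of
$F_n$ on $\mathcal B$ are bounded by
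\[
c\beta^2K/\rho^2\le cK\ell^{4L-2}\le t_n .
\]

We show by induction that $\|\bw^{(t)}-\bw^{(0)}\|\le2\beta$ for $t\le t_n$.
Suppose this holds up to some $t<t_n$. For $s\le t$ the step from $\bw^{(s)}$ has
length at most one, so it stays in $\mathcal B$, and Taylor's formula gives
\begin{equation}\label{eq:descent}
F_n(\bw^{(s+1)})\le F_n(\bw^{(s)})-\frac1{2t_n}\|\nabla F_n(\bw^{(s)})\|^2 .
\end{equation}
Consequently
\[
\|\bw^{(t+1)}-\bw^{(0)}\|^2\le\frac{t+1}{t_n^2}\sum_{s=0}^t
\|\nabla F_n(\bw^{(s)})\|^2\le2F_n(\bw^{(0)})=\frac2n\sum_{i=1}^nY_i^2\le4\beta^2 .
\]
This completes the induction and proves the first two assertions.

Let $\bg_t=\nabla_\bu F_n(\bw^{(t)})$. As $F_n$ is convex in $\bu$,
\eqref{eq:descent} yields for all $t<t_n$
\begin{align*}
F_n(\bw^{(t_n)})\le F_n(\bw^{(t+1)})
&\le F_n(\bu^*,\bv^{(t)})+\langle\bg_t,\bu^{(t)}-\bu^*\rangle
-\frac{\|\bg_t\|^2}{2t_n}\\
&=F_n(\bu^*,\bv^{(t)})+\frac{t_n}2
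\Big(\|\bu^{(t)}-\bu^*\|^2-\|\bu^{(t+1)}-\bu^*\|^2\Big).
\end{align*}
Averaging over $t$ gives
$F_n(\bw^{(t_n)})\le\max_tF_n(\bu^*,\bv^{(t)})+\|\bu^*\|^2/2$. By Cauchy's
estimates again, $v\mapsto\phi_v(x)$ is Lipschitz on $2\Omega$ with constant
$1/\rho$ for each $x\in[-\alpha,\alpha]^q$. Hence
\[
|f_{(\bu^*,\bv^{(t)})}(X_i)-f_{(\bu^*,\bv^{(0)})}(X_i)|
\le\frac1\rho\|\bu^*\|\,\|\bv^{(t)}-\bv^{(0)}\|\le\frac{2\beta}\rho\|\bu^*\|,
\]
and the triangle inequality for the empirical $L_2$ norm gives the last
assertion.
\end{proof}

Cauchy's estimates in $x$ show that the networks which training can reach have a
small cover.

\begin{lemma}\label{le:net}
There is a non-random finite set $\F$ of measurable functions with
\[
\log|\F|\le c\,\ell^{(2L+1)q+1}n^{\tau q}
\]
such that every $f_\bw$ with $\|\bu\|\le2\beta$ and all $v_{I,k}\in2\Omega$ is
within $1/n$ of a member of $\F$, uniformly on $[-\alpha,\alpha]^d$.
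\end{lemma}

\begin{proof}
Fix $I$, and let $\psi=\sum_ku_{I,k}\phi_{v_{I,k}}$ and $M=2\beta\sqrt K$.
Partition $[-\alpha,\alpha]^q$ into $\lceil2\alpha A/\rho\rceil^q$ cubes of side
at most $\rho/A$. By Lemma~\ref{le:holo}, on the cube with center $x_0$ we have
\[
\psi(x)=\sum_{\nu\in\N_0^q}\psi_\nu\cdot\Big(\frac{x-x_0}{\rho/A}\Big)^\nu
\qquad\text{with }\psi_\nu\in[-M,M],
\]
and the monomial with index $\nu$ is bounded by $2^{-|\nu|}$ there. Let $s\in\N$.
Deleting the terms with $\max_i\nu_i\ge s$ causes an error of at most
$q2^{q-s}M$. Rounding the remaining $s^q$ coefficients to the nearest multiple of
$2^{-s}M$ adds at most $2^{q-s}M$. Since $K\le n^\kappa$, the total error is at
most $1/(n|\I|)$ for some $s\le c\ell$. Each rounded coefficient takes one of
$2^{s+1}+1$ values. Let $\F$ consist of all sums over $I$ of such piecewise
polynomials in $x_I$. Then
\[
\log|\F|\le|\I|\,\lceil2\alpha A/\rho\rceil^q\,s^q\log(2^{s+1}+1),
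\]
and $A/\rho\le c\,\ell^{2L}n^\tau$ gives the bound.
\end{proof}

Next we write a smooth function, up to a small uniform error, as an average of
subnetworks under the initial distribution.

\begin{lemma}\label{le:approx}
Let $g:\R^q\to\R$ be $(p,C)$-smooth with $0<p\le1$. There is a bounded measurable
function $a:\Omega\to\R$ such that
\[
\sup_{x\in[-\alpha,\alpha]^q}\Big|\int a(v)\phi_v(x)\,\mu(dv)-g(x)\Big|
\le c\,n^{-p\tau}
\qquad\text{and}\qquad\int a^2\,d\mu\le\ell^c\,n^{4\tau q}.
\]
\end{lemma}

\begin{proof}
\emph{First step: subnetworks concentrated near the origin.} Put
$\delta=n^{-\tau}$ and $\gamma=\ell/\delta$. Let $\be_1,\dots,\be_{2q}$ be the
standard unit vectors of $\R^q$ and their negatives, and write
$S=h_1^{(1)}+\dots+h_1^{(2q)}$. Let $G$ be the box of all $v$ with the following
properties.
\begin{itemize}
\item[(i)] The entries of $W_1$ are within $\gamma/q$ of those of the matrix with
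rows $3\gamma\be_1,\dots,3\gamma\be_{2q}$, $0,\dots,0$.
\item[(ii)] The first $2q$ entries of $b_1$ lie in $[-\ell-1,-\ell]$, and the
others lie in $[-\gamma,\gamma]$.
\item[(iii)] The weights of layers $2,\dots,L$ are within $1$ of the following
values. The first neuron of layer $2$ has input $\ell^2(1-2S)$, the first neuron
of layer $j>2$ has input $\ell^2(2h_{j-1}^{(1)}-1)$, and all other weights are
zero.
\end{itemize}
We claim that every $v\in G$ satisfies
\begin{equation}\label{eq:bump}
\phi_v(y)\ge1-n^{-2}\ \text{ if }\|y\|_\infty\le\delta/8,\qquad
\phi_v(y)\le n^{-2}\ \text{ if }\|y\|_\infty\ge\delta.
\end{equation}
In the first case, each of the first $2q$ neurons of layer $1$ has input at most
$4\gamma\|y\|_\infty-\ell\le-\ell/2$, so $S\le1/4$. In the second case, one of
them has input at least $2\gamma\|y\|_\infty-\ell-1\ge\ell-1$, so $S\ge3/4$. The
tolerance in (iii) changes an input by at most $r+1$, and
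$\ell^2/2-r-1\ge2\ell$. So the output of the first neuron of layer $2$ is at
least $\sigma(2\ell)\ge1-n^{-2}$ in the first case and at most
$\sigma(-2\ell)\le n^{-2}$ in the second. The same estimate carries these two
bounds through each further layer, which proves \eqref{eq:bump}.

\emph{Second step: translation.} For $z\in Q=[-\alpha-1,\alpha+1]^q$ let $G_z$ be
the image of $G$ under the map which replaces $b_1$ by $b_1-W_1z$. This map is a
shear, so it preserves Lebesgue measure, and it turns $\phi_v$ into
$\phi_v(\cdot-z)$. On $G_z$ the first-layer weights are bounded by
$c\gamma\le A$ and the others by $2\ell^2+1\le B$. Thus $G_z\subseteq\Omega$, and
so
\begin{equation}\label{eq:shift}
\mu(G_z)=\mu(G),\qquad\int_{G_z}\phi_v(x)\,\mu(dv)=H(x-z),\qquad
\text{where }H(y)=\int_G\phi_v(y)\,\mu(dv).
\end{equation}
The ratio of a side of $G$ to the corresponding side of $\Omega$ is at least
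$\delta\ell^{-3}$ for the first $2q$ entries of $b_1$, and at least $\ell^{-3}$
for all other weights. Together with \eqref{eq:bump} this gives
\begin{equation}\label{eq:mass}
\mu(G)\ge\delta^{2q}\ell^{-c},\qquad
D:=\int_{[-\delta,\delta]^q}H(y)\,dy\ge\frac12\Big(\frac\delta4\Big)^q\mu(G).
\end{equation}

\emph{Third step: convolution.} Set $a(v)=D^{-1}\int_Qg(z)1_{G_z}(v)\,dz$. By
Fubini's theorem and \eqref{eq:shift},
\[
\int a(v)\phi_v(x)\,\mu(dv)=\frac1D\int_Qg(z)H(x-z)\,dz .
\]
For $x\in[-\alpha,\alpha]^q$ the cube $\|z-x\|_\infty\le\delta$ lies in $Q$. Its
contribution to the right-hand side is a weighted mean of $g$ over this cube, so
it is within $c\delta^p$ of $g(x)$. By \eqref{eq:bump}, \eqref{eq:mass} and
$\tau q<1$, the rest of $Q$ contributes at most
$c\,n^{-2}\mu(G)/D\le c/n\le c\delta^p$ in absolute value. Finally, the
Cauchy--Schwarz inequality, \eqref{eq:shift} and \eqref{eq:mass} give
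\[
\int a^2\,d\mu\le\frac1{D^2}\int_Qg(z)^2\,dz\int_Q\mu(G_z)\,dz
\le\frac{c}{\delta^{2q}\mu(G)}\le\ell^c\delta^{-4q}.\qedhere
\]
\end{proof}

For the last lemma put $\bar Y=T_\beta Y$, $\bar Y_i=T_\beta Y_i$ and
\[
\bar m(x)=\EXP\{\bar Y|X=x\},\qquad
\bar F_n(f)=\frac1n\sum_{i=1}^n\big(f(X_i)-\bar Y_i\big)^2 .
\]

\begin{lemma}\label{le:finite}
Let $\mathcal H$ be a non-random finite set of measurable functions with values
in $[-\beta,\beta]$, and let $U$ be the positive part of
\[
\max_{f\in\mathcal H}\Big(\|f-\bar m\|_X^2-2\bar F_n(f)+2\bar F_n(\bar m)\Big).
\]
Then $\EXP U\le64\beta^2\log(1+|\mathcal H|)/n$.
\end{lemma}

\begin{proof}
Fix $f\in\mathcal H$ and let
\[
\xi=(f(X)-\bar Y)^2-(\bar m(X)-\bar Y)^2
=\big(f(X)-\bar m(X)\big)\big(f(X)+\bar m(X)-2\bar Y\big).
\]
Then $|\xi|\le4\beta^2$, $\EXP\xi=\|f-\bar m\|_X^2$ and
$\EXP\xi^2\le16\beta^2\,\EXP\xi$. Take $s=1/(32\beta^2)$. From
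$e^{-y}\le1-y+y^2$ for $|y|\le1$ we get
$\EXP e^{-s\xi}\le1-s\EXP\xi/2\le e^{-s\EXP\xi/2}$. By independence,
\[
\EXP\exp\Big(\frac{ns}2\big(\|f-\bar m\|_X^2-2\bar F_n(f)+2\bar F_n(\bar m)\big)
\Big)\le1 .
\]
Summing over $f$ gives $\EXP e^{nsU/2}\le1+|\mathcal H|$. Now apply Jensen's
inequality.
\end{proof}

\subsection{A general error bound}

\begin{theorem}\label{th4}
Let $\EXP Y^2<\infty$, and let $g(x)=\sum_{I\in\I}g_I(x_I)$ with $(p,C)$-smooth
functions $g_I:\R^q\to\R$, where $0<p\le1$. Put
$\theta_n=\EXP\{Y^21_{\{|Y|>\beta_n\}}\}$. Then for all large $n$
\[
\EXP\|m_n-m\|_X^2\le8\|g-m\|_X^2+40\,\theta_n
+c\Big(n^{-2p\tau}+\ell^{(2L+1)q+3}\,n^{\tau q-1}\Big).
\]
\end{theorem}

\begin{proof}
Let $R=\EXP(m(X)-Y)^2$, and recall that $\EXP(f(X)-Y)^2=R+\|f-m\|_X^2$ for every
$f\in L_2(\PROB_X)$. Let $\Ev$ be the event $\frac1n\sum_iY_i^2\le2\beta^2$, and
set $\hat R=\EXP\{F_n(\bw^{(t_n)})1_\Ev\}$.

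\emph{First step: reduction to the training error.} Outside $\Ev$ we have
$\frac1n\sum_iY_i^21_{\{|Y_i|>\beta\}}>\beta^2$, so Markov's inequality gives
$\beta^2\,\PROB(\Ev^c)\le\theta_n$. If $|Y|\le\beta$ then $Y=\bar Y$, and
otherwise $|\bar m(X)-Y|\le2|Y|$. Hence
\begin{equation}\label{eq:trunc}
R+\|\bar m-m\|_X^2=\EXP(\bar m(X)-Y)^2\le\EXP\bar F_n(\bar m)+4\theta_n .
\end{equation}
Take $\F$ from Lemma~\ref{le:net}, and define $U$ as in Lemma~\ref{le:finite}
with $\mathcal H=\{T_\beta f:f\in\F\}$. The map $T_\beta$ does not increase
distances. Therefore $\bar F_n(m_n)\le F_n(\bw^{(t_n)})$, and on $\Ev$
Lemmas~\ref{le:gd} and~\ref{le:net} show that $m_n$ is within $1/n$ of a member
of $\mathcal H$ on $[-\alpha,\alpha]^d$. Replacing $m_n$ by this member changes
each of $\|m_n-\bar m\|_X^2$ and $\bar F_n(m_n)$ by at most $4\beta/n$. So on
$\Ev$
\[
\|m_n-\bar m\|_X^2+2\bar F_n(\bar m)\le2F_n(\bw^{(t_n)})+U+12\beta/n .
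\]
Outside $\Ev$ the left-hand side is at most $12\beta^2$. Taking expectations and
using \eqref{eq:trunc}, we get
\[
\EXP\|m_n-\bar m\|_X^2+2\|\bar m-m\|_X^2
\le2(\hat R-R)+20\,\theta_n+\EXP U+12\beta/n .
\]
The left-hand side is at least $\frac12\EXP\|m_n-m\|_X^2$. With the bounds of
Lemmas~\ref{le:net} and~\ref{le:finite} we conclude that
\begin{equation}\label{eq:reduce}
\EXP\|m_n-m\|_X^2\le4(\hat R-R)+40\,\theta_n+c\,\ell^{(2L+1)q+3}\,n^{\tau q-1}.
\end{equation}

\emph{Second step: the training error.} Let $a_I$ be the function which
Lemma~\ref{le:approx} provides for $g_I$, and set
\[
u^*_{I,k}=\frac{a_I(v_{I,k}^{(0)})}K,\qquad
\tilde g(x)=\sum_{I\in\I}\int a_I(v)\phi_v(x_I)\,\mu(dv).
\]
Then $\|\tilde g-g\|_X\le c\,n^{-p\tau}$ and, since $K\ge n^4$,
\[
\eta^2:=\EXP\|\bu^*\|^2=\frac1K\sum_{I\in\I}\int a_I^2\,d\mu
\le\ell^c\,n^{4(\tau q-1)}.
\]
For fixed $x$, the value $f_{(\bu^*,\bv^{(0)})}(x)$ is a sum of independent random
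variables. It has mean $\tilde g(x)$, and its variance is at most $\eta^2$
because $|\phi_v|\le1$. As $(\bu^*,\bv^{(0)})$ is independent of the data,
\[
\EXP F_n(\bu^*,\bv^{(0)})\le R+\|\tilde g-m\|_X^2+\eta^2 .
\]
Lemma~\ref{le:gd} and Minkowski's inequality now give
\[
\sqrt{\hat R}\le\sqrt{R+\|\tilde g-m\|_X^2}+\Big(2+\frac{2\beta}\rho\Big)\eta .
\]
The first term on the right is bounded in $n$. The second is at most
$\ell^cn^{2(\tau q-1)}\le n^{\tau q-1}\le1$. Squaring, we obtain
\[
\hat R-R\le\|\tilde g-m\|_X^2+c\,n^{\tau q-1}
\le2\|g-m\|_X^2+c\,n^{-2p\tau}+c\,n^{\tau q-1}.
\]
Inserting this into \eqref{eq:reduce} proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Apply Theorem~\ref{th4} with $q=d$, $p=1$ and any Lipschitz function
$g:\R^d\to\R$. Since $\EXP Y^2<\infty$, we have $\theta_n\to0$, and so
\[
\limsup_{n\to\infty}\EXP\|m_n-m\|_X^2\le8\|g-m\|_X^2 .
\]
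The right-hand side can be made arbitrarily small, because $m\in L_2(\PROB_X)$
and the Lipschitz functions are dense in this space. \qed

\subsection{Proof of Theorems \ref{th2} and \ref{th3}}

Theorem~\ref{th2} is the case $d^*=d$ of Theorem~\ref{th3}. For the latter, apply
Theorem~\ref{th4} with $g_I=m_I$. Then $\|g-m\|_X=0$ and
\[
\theta_n\le e^{-c_2\beta_n^2/2}\,\EXP\big\{Y^2e^{c_2Y^2/2}\big\}\le c/n .
\]
For $\tau=1/(1+d^*)$ and $p\ge1/2$ we have
$n^{-2p\tau}\le n^{-1/(1+d^*)}=n^{\tau d^*-1}$. This gives the assertion for
large $n$. The finitely many other $n$ are covered by enlarging $c$, since
$\|m_n-m\|_X^2\le2\beta_n^2+2\EXP Y^2$. \qed

\begin{thebibliography}{99}

\bibitem{Ba91} Barron, A. R. (1991). Complexity regularization with application
to artificial neural networks. In G. Roussas (ed.), \emph{Nonparametric
Functional Estimation and Related Topics}, Kluwer, 561--576.

\bibitem{BKLW24} Braun, A., Kohler, M., Langer, S. and Walk, H. (2024).
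Convergence rates for shallow neural networks learned by gradient descent.
\emph{Bernoulli} \textbf{30}.

\bibitem{DK23} Drews, S. and Kohler, M. (2023). Analysis of the expected $L_2$
error of an over-parametrized deep neural network estimate learned by gradient
descent without regularization. arXiv:2311.14609.

\bibitem{DK24} Drews, S. and Kohler, M. (2024). On the universal consistency of
an over-parametrized deep neural network estimate learned by gradient descent.
\emph{Annals of the Institute of Statistical Mathematics} \textbf{76}.
arXiv:2208.14283.

\bibitem{GKKW02} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002).
\emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem{IP95} Igelnik, B. and Pao, Y.-H. (1995). Stochastic choice of basis
functions in adaptive function approximation and the functional-link net.
\emph{IEEE Transactions on Neural Networks} \textbf{6}, 1320--1329.

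\bibitem{K26} Kohler, M. (2026). On the rate of convergence of an
over-parametrized deep neural network regression estimate learned by gradient
descent. \emph{IEEE Transactions on Information Theory} \textbf{72}.
arXiv:2504.03405.

\bibitem{KK21} Kohler, M. and Krzy\.zak, A. (2021). Over-parametrized deep neural
networks minimizing the empirical risk do not generalize well. \emph{Bernoulli}
\textbf{27}.

\bibitem{KK25a} Kohler, M. and Krzy\.zak, A. (2025a). Analysis of the rate of
convergence of an over-parametrized deep neural network estimate learned by
gradient descent. \emph{IEEE Transactions on Information Theory} \textbf{71}.
arXiv:2210.01443.

\bibitem{KK25b} Kohler, M. and Krzy\.zak, A. (2025b). Statistically guided deep
learning. arXiv:2504.08489.

\bibitem{KKM26a} Kohler, M., Krzy\.zak, A. and Molinero R\"omer, V. (2026a).
Estimation of a regression function from dependent data by over-parametrized deep
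neural networks learned by gradient descent. arXiv:2608.25718.

\bibitem{KKM26b} Kohler, M., Krzy\.zak, A. and Molinero R\"omer, V. (2026b).
Learning of deep neural network regression estimates using gradient descent with
pruning. arXiv:2608.25743.

\bibitem{KT59} Kolmogorov, A. N. and Tikhomirov, V. M. (1959).
$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces.
\emph{Uspekhi Matematicheskikh Nauk} \textbf{14}(2), 3--86.

\bibitem{LMRS21} Longo, M., Mishra, S., Rusch, T. K. and Schwab, Ch. (2021).
Higher-order quasi-Monte Carlo training of deep neural networks. \emph{SIAM
Journal on Scientific Computing} \textbf{43}. arXiv:2009.02713.

\bibitem{NNSSS20} Needell, D., Nelson, A. A., Saab, R., Salanevich, P. and
Schavemaker, O. (2020). Random vector functional link networks for function
approximation on manifolds. arXiv:2007.15776.

\bibitem{RR08} Rahimi, A. and Recht, B. (2008). Weighted sums of random kitchen
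sinks: replacing minimization with randomization in learning. \emph{Advances in
Neural Information Processing Systems} \textbf{21}.

\bibitem{St82} Stone, C. J. (1982). Optimal global rates of convergence for
nonparametric regression. \emph{Annals of Statistics} \textbf{10}, 1040--1053.

\end{thebibliography}

\end{document}
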